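\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\one}{\mathbf 1}
\newcommand{\Do}{\Delta^{\circ}}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Dynamic Non-Bayesian Persuasion\\ beyond Systematic Distortions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Which receivers are easier to persuade in two steps than in one? With $n$ states and a finite set of at least $n+1$ signals, consider any updating rule that is continuous, never discards a possible state, and separates near-proof of a state from evidence that does not favor it. If the rule is not divisible, then at every full-support prior an expected-utility sender strictly gains from a second step in some environment with at most $n+1$ actions. If it is divisible, and also continuous at partial-support priors, no number of steps helps. This strengthens the main theorem of \citet{kobayashi}, which assumes an injective systematic distortion and a prior-independence axiom. For systematic distortions in our class that ignore uninformative signals, and that are injective or accept conclusive evidence, two-action judge-prosecutor environments with varying priors detect every failure of divisibility. As a consequence, Kobayashi's weak divisibility coincides with divisibility.
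\end{abstract}

\section{Introduction}

A sender who faces a Bayesian receiver loses nothing by releasing all of his evidence at once. With a biased receiver he may do better by releasing it in pieces, because the bias then operates several times. An analyst who uses a one-shot model of persuasion therefore needs to know which biases make the division of evidence irrelevant.

\citet{kobayashi} gives an answer for \emph{systematic distortions}, under which the receiver's belief is a function of her prior and the Bayesian posterior. He assumes that this function is continuous, is one-to-one in the posterior, and does not shrink supports. He also assumes an axiom called prior independence under certainty. His main theorem says that one-step and two-step persuasion have the same value in all environments exactly when the rule is \emph{divisible} in the sense of \citet{cripps}, meaning that two successive signals have the same effect as their combination. Several natural receivers fall outside these assumptions. One who anchors linearly on her prior violates the axiom. One who ignores weak evidence violates injectivity. One who misperceives signal probabilities need not be a systematic distortion at all, as in the example of Section \ref{sec:example}.

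Theorem \ref{thm:main} covers all three. It allows the receiver's posterior to depend on the entire experiment, and it drops prior independence under certainty. It keeps continuity and the support condition, and weakens injectivity to \emph{responsiveness}: near-proof of a state is not confused with evidence that fails to favor that state. For such rules, suppose that at a \emph{single} full-support prior the sender cannot gain from a second step in any environment with at most $n+1$ actions, where $n$ is the number of states. Then at \emph{every} full-support prior the rule is a systematic distortion, is divisible, and is Bayes' rule up to a change of coordinates. Conversely, divisibility makes timing irrelevant, provided that the rule is also continuous at partial-support priors or that the first experiment rules out no state. Some proviso of this kind is needed in the original theorem too (Section \ref{sec:boundary}).

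Theorem \ref{thm:jp} shows that much simpler environments suffice if the prior may vary. It concerns systematic distortions in our class that ignore uninformative signals and that either are injective or accept conclusive evidence. Any such rule that is not divisible gives a strict gain to a prosecutor who only wants a judge to convict. This also determines the content of \emph{weak divisibility}, which \citet{kobayashi} introduces to handle state-independent sender preferences: it is equivalent to divisibility.

Proposition \ref{prop:tight} shows that responsiveness cannot be deleted from the first theorem, that its bound $n+1$ cannot in general be lowered when $n\ge3$, and that the condition on uninformative signals cannot be deleted from the second theorem.

\textit{Related Literature}. The static model is that of \citet{kg}, extended to systematic distortions by \citet{dcz}. Divisibility and its representation as a reparameterized Bayes' rule are due to \citet{cripps}. The version of that representation in \citet[Proposition 2]{kobayashi} assumes injectivity and a surjectivity condition. Here both properties, on full-support beliefs, are conclusions. We take from Kobayashi the dynamic model and the idea of turning a separating hyperplane into a sender's payoff.

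The other closest result is in \citet[Section 4.2.3]{yy}. They show, again for systematic distortions, that a failure of divisibility makes dynamic information design strictly better for some objective. The one-sided form of the conclusion is thus already theirs. Their objectives, however, are general functions of the two players' beliefs, and the players may have different priors. We use expected-utility senders, one common prior, and a bounded number of actions, and we do not assume a systematic distortion.

\citet{ad} construct profitable sequential strategies in several standard environments, including two-action ones, for receivers who never rule out a state and who learn under repetition. One of their mechanisms is to try again when a state has been refuted but the receiver still entertains it. We use that idea to show that supports are preserved in the proof of Theorem \ref{thm:jp}. The rest of that proof deals with receivers who do rule out states, to whom their results do not apply.

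\section{Framework}

\subsection{Environment}

The set $\Theta$ of states has $n\ge2$ elements. Let $\Delta$ be the set of beliefs, $\Do$ the set of full-support beliefs, and $\delta_\theta$ the point mass on $\theta$. Products, ratios and powers of vectors are coordinatewise, and $\one$ is the vector of ones. We write $\ell\gg0$ if all coordinates of $\ell$ are positive. For nonzero $\ell\ge0$, let $[\ell]:=\ell/\sum_\theta\ell(\theta)\in\Delta$.

An \textbf{environment} consists of a common prior $p\in\Do$, a compact metrizable action set $A$, and continuous utilities $u,v:A\times\Theta\to\mathbb R$ for the receiver and the sender. A receiver with final belief $z$ takes an action $\hat a(z)$ that maximizes her expected utility. As in \citet{kobayashi}, this action depends only on $z$. Our theorems hold however the selection $\hat a$ is fixed in each environment, and in particular when ties favor the sender. The sender is Bayesian. When his belief is $r$ and hers is $z$, he expects
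\[
\hat v(r,z):=\sum_\theta r(\theta)\,v(\hat a(z),\theta).
\]

\subsection{Static persuasion}

Fix a finite signal space $S$ with $|S|\ge n+1$. An \textbf{experiment} $\sigma$ gives each $s\in S$ a likelihood vector $\sigma(s)=(\sigma_\theta(s))_{\theta\in\Theta}\ge0$, with $\sum_s\sigma(s)=\one$. Signal $s$ is \textbf{used} if $\sigma(s)\ne0$. At prior $x\in\Do$, its Bayesian posterior is $[x\sigma(s)]$. An experiment is \textbf{null} if it uses only one signal, and \textbf{interior} if $\sigma(s)\gg0$ for every used $s$.

An \textbf{updating rule} $\mu$ assigns a belief $\mu(x,\sigma,s)\in\Delta$ to each $x\in\Delta$, experiment $\sigma$, and used signal $s$. We say that the signal \emph{takes} $x$ to this belief.

\begin{dfn}[\citealp{dcz}]
The rule $\mu$ is a \textbf{systematic distortion} if there are maps $D_x:\Delta\to\Delta$ such that $\mu(x,\sigma,s)=D_x([x\sigma(s)])$ for all $x\in\Do$, all $\sigma$, and all used $s$. In that case we write $U(x,\ell):=D_x([x\ell])$.
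\end{dfn}

The rule of \citet{grether}, $U(x,\ell)=[x^\alpha\ell^\beta]$ with $\alpha,\beta>0$, is a systematic distortion. So is linear underreaction, $U(x,\ell)=\lambda[x\ell]+(1-\lambda)x$ with $\lambda\in(0,1)$. Here are two further rules.

\begin{ex}[Misperceived experiments]\label{ex:power}
For some $\beta>0$, the receiver applies Bayes' rule to the likelihoods
\[
\sigma_\theta(s)^\beta/Z_\theta,\qquad Z_\theta:=\sum_{s'}\sigma_\theta(s')^\beta .
\]
If $\beta\neq1$, an uninformative signal moves her belief in some experiments and not in others, so the rule is not a systematic distortion. Compare the non-systematic rules discussed by \citet{dcz}.
\end{ex}

\begin{ex}[Ignoring weak evidence]\label{ex:inertia}
Let $\rho(\ell):=\min_\theta\ell(\theta)/\max_\theta\ell(\theta)$ and $\lambda(\ell):=\max\{0,1-2\rho(\ell)\}$. Set
\[
U(x,\ell)=\lambda(\ell)[x\ell]+(1-\lambda(\ell))x .
\]
The receiver does not react unless some likelihood ratio exceeds $2$, so $D_x$ is not injective.
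\end{ex}

Let $\cV^1$ be the set of expected payoffs that the sender can obtain with one experiment, and let $V^1:=\sup\cV^1$.

\subsection{Dynamic persuasion}

In $t$-step persuasion the sender commits to $t$ successive experiments, each of which may depend on the earlier signals. The receiver applies $\mu$ after every signal, with her current belief as the prior, and acts at the end. The likelihood vector $L$ of a history is the product of those of its signals. A history that ends at receiver belief $z$ contributes $\sum_\theta p(\theta)L(\theta)v(\hat a(z),\theta)$ to the sender's payoff.

Let $\cV^t$ be the set of feasible payoffs. Let $\cV^2_0\subseteq\cV^2$ be the set of payoffs of two-step strategies whose first experiment is interior. The suprema of these sets are $V^t$ and $V^2_0$.

\section{Motivating Example: Misperceived Experiments}\label{sec:example}

A \textbf{judge-prosecutor environment} has $A=\{0,1\}$ and $v(a,\theta)=a$, with $p$ and $u$ arbitrary. Action $1$ is conviction.

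\begin{prop}\label{prop:example}
Consider the judge-prosecutor environment with $\Theta=\{0,1\}$ in which the judge gets $1$ for matching the state and $0$ otherwise. Suppose she updates as in Example \ref{ex:power} with $\beta=2$. Then $V^2>V^1$ whenever $p(1)$ is small enough.
\end{prop}

The prosecutor spreads the incriminating evidence over several equivalent signals and concentrates the exculpatory evidence on one. This raises $Z_0/Z_1$ and inflates the perceived likelihood ratio. A single experiment can inflate it by a factor of at most $|S|$, but a second experiment inflates it again. The gain comes from the judge's sensitivity to signals that did not occur, which no systematic distortion has. The calculation is in Appendix \ref{app:example}.

\section{Characterization Results}

We impose the following conditions.

\begin{dfn}\label{dfn:wr}
An updating rule is \textbf{weakly regular} if it satisfies:
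\begin{enumerate}
\item[(S)] \textbf{Non-decreasing support.} If $x\in\Do$ and $\sigma_\theta(s)>0$, then $\mu(x,\sigma,s)(\theta)>0$.
\item[(C)] \textbf{Continuity.} For each $s$, the map $(x,\sigma)\mapsto\mu(x,\sigma,s)$ is continuous on $\{(x,\sigma):x\in\Do,\ \sigma(s)\ne0\}$.
\item[(R)] \textbf{Responsiveness.} For each $x\in\Do$ and $\theta$ there is $c>0$ such that
\[
\|\mu(x,\sigma,s)-\mu(x,\sigma',s')\|\ge c
\]
whenever $[x\sigma(s)](\theta)\ge1-c$ and $[x\sigma'(s')](\theta)\le x(\theta)$.
\end{enumerate}
It is \textbf{boundary continuous} if the continuity in (C) holds on the larger set $\{(x,\sigma):x\in\Delta,\ \langle x,\sigma(s)\rangle>0\}$.
\end{dfn}

For a systematic distortion satisfying (C), compactness reduces (R) to
\begin{equation}\label{eq:R}
D_x(q)\ne D_x(\delta_\theta)\quad\text{whenever } q(\theta)\le x(\theta).
\end{equation}
\citet{kobayashi} calls a systematic distortion \textbf{regular} if it satisfies (S) and (C) and every $D_x$, $x\in\Do$, is injective. By \eqref{eq:R}, regular rules are weakly regular. His Theorem 1 also assumes \textbf{prior independence under certainty}, namely $D_{D_x(q)}(\delta_\theta)=D_x(\delta_\theta)$ for all $x,q\in\Do$ and all $\theta$. We do not assume it.

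All the rules listed above are weakly regular and boundary continuous. In Example \ref{ex:inertia}, only proof of $\theta$ takes $x$ to $\delta_\theta$, which gives \eqref{eq:R}. In Example \ref{ex:power}, the ratios $Z_\theta/Z_{\theta'}$ are bounded uniformly in $\sigma$, so near-proof of $\theta$ takes $x$ uniformly close to $\delta_\theta$. A signal that does not favor $\theta$ is at least as likely in some other state, so it leaves the belief uniformly far from $\delta_\theta$.

\begin{dfn}
A rule satisfying (S) is \textbf{divisible} if it is a systematic distortion and
\begin{equation}\label{eq:div}
U(U(x,\ell),k)=U(x,\ell k)\quad\text{for all }x\in\Do\text{ and }\ell,k\gg0 .
\end{equation}
\end{dfn}

With $q=[x\ell]$ and $r=[x\ell k]$, this is the identity in Definition 4 of \citet{kobayashi}.

\begin{thm}\label{thm:main}
Let $\mu$ be a weakly regular updating rule. The following are equivalent.
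\begin{enumerate}
\item The rule $\mu$ is divisible.
\item $\cV^2_0=\cV^1$ in every environment.
\item There is one prior $p\in\Do$ such that $V^2_0\le V^1$ in every environment with prior $p$ and at most $n+1$ actions.
\item There is a homeomorphism $F:\Do\to\Do$ such that
\[
\mu(x,\sigma,s)=F^{-1}\bigl([F(x)\sigma(s)]\bigr)\quad\text{whenever }x\in\Do\text{ and }\sigma(s)\gg0 .
\]
\end{enumerate}
Each of the next two statements implies 1--4. If $\mu$ is boundary continuous, all six are equivalent.
\begin{enumerate}
\setcounter{enumi}{4}
\item $\cV^t=\cV^1$ for every $t\ge2$ in every environment.
\item $V^2=V^1$ in every environment.
\end{enumerate}
\end{thm}

\noindent\textit{Proof Sketch}. The substance is $3\Rightarrow4$. Kobayashi's argument inverts $D_p$, and here there is no map to invert. We study instead the likelihood vectors that can take $p$ to a given belief.

With $n+1$ actions, the sender can be paid only when the receiver ends near a chosen belief, with any state-dependent stakes. If he never gains, then the total likelihood with which two steps reach that belief lies in the cone generated by the likelihoods with which one step reaches its vicinity. Together with (R), this inclusion forces the receiver to discard refuted states. A fixed-point argument then shows that she can be taken from any full-support belief to any other.

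Now consider a signal that takes $p$ back to $p$. Multiplication by its likelihood vector maps each of the cones into itself. If the signal were informative, repeated multiplication would contradict (R). Hence every round trip from $p$ carries no information. Since the receiver can always be brought back from $y$ to $p$, her belief $y$ determines the normalized likelihood $F(y)$ that produced it. This $F$ is the required change of coordinates. The full proof is in Appendix \ref{app:main}.

\begin{cor}\label{cor:every}
If a weakly regular rule is not divisible, then for every $p\in\Do$ there is an environment with prior $p$ and at most $n+1$ actions in which $V^2\ge V^2_0>V^1$.
\end{cor}

The corollary applies to every weakly regular rule that is not a systematic distortion, such as Example \ref{ex:power} with $\beta\ne1$. It also applies to Example \ref{ex:inertia}, because statement 4 makes $D_x$ injective on $\Do$.

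\subsection{Characterization by Judge-Prosecutor Environments}

The environments behind Corollary \ref{cor:every} give the sender state-dependent payoffs. We now fix his payoff at $v(a,\theta)=a$ and let the prior vary. Following \citet{kobayashi}, a systematic distortion satisfies \textbf{invariance under no information} if $D_x(x)=x$ for all $x\in\Do$. We say that it \textbf{accepts conclusive evidence} if $D_x(\delta_\theta)=\delta_\theta$ for all $x\in\Do$ and all $\theta$.

\begin{thm}\label{thm:jp}
Let $\mu$ be a systematic distortion satisfying (S), (C), and invariance under no information. Suppose that it is regular or accepts conclusive evidence. The following are equivalent.
\begin{enumerate}
\item The rule $\mu$ is divisible.
\item $V^2_0=V^1$ in every judge-prosecutor environment.
\item $V^2_0\le V^1$ in every judge-prosecutor environment.
\end{enumerate}
If $\mu$ is boundary continuous, the same holds with $V^2$ in place of $V^2_0$.
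\end{thm}

The proof uses judges who convict only when they are nearly certain of a state $i$ and almost all of their remaining doubt concerns one other state $j$. If the prosecutor cannot gain against such judges, no cycle of beliefs can be driven by evidence that on balance favors $j$ over $i$. As $i$ and $j$ are arbitrary, cycles carry no information.

\citet{kobayashi} calls a regular rule \textbf{weakly divisible} if it satisfies invariance under no information and, for all $p,q\in\Do$, there is a full-rank column-stochastic matrix $M_{p,q}$ with
\begin{equation}\label{eq:weak}
U(D_p(q),r/q)=D_p(M_{p,q}r)\quad\text{for all }r\in\Delta .
\end{equation}
His Theorem 2 uses this property to characterize indifference for senders with state-independent preferences. The matrices turn out to add no generality.

\begin{cor}\label{cor:weak}
A regular systematic distortion is weakly divisible if and only if it is divisible.
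\end{cor}

\section{Discussion}

\subsection{Partial-Support Priors}\label{sec:boundary}

Regularity, divisibility and prior independence under certainty restrict only full-support priors. They therefore cannot control the second step after a signal that rules out a state. For example, let $\Theta=\{0,1\}$, let the judge be Bayesian at full-support priors, and let every signal take the priors $\delta_0$ and $\delta_1$ to $\delta_1$. This rule has all three properties. Yet in the environment of Proposition \ref{prop:example} with $p(1)<1/2$, full revelation followed by a null experiment yields $1$, whereas $V^1=2p(1)$.

The sufficiency half of Kobayashi's Theorem 1 thus needs a condition at the boundary, and the proof of his Lemma 3 uses continuity there. We have made that condition explicit. It plays no role in our proofs that divisibility is necessary.

\subsection{Tightness}

\begin{prop}\label{prop:tight}
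\begin{enumerate}
\item There is a non-divisible systematic distortion with $\cV^2=\cV^2_0=\cV^1$ in every environment. It satisfies (S), boundary continuity, invariance under no information, and prior independence under certainty.
\item Let $n\ge3$, and let ties be broken by a fixed order on the actions. There is a regular, boundary continuous, non-divisible rule with $V^2\le V^1$ in every environment that has the uniform prior and at most $n$ actions.
\item Let $n=2$, and let ties favor the sender. There is a regular, non-divisible rule that accepts conclusive evidence and has $V^2=V^2_0=V^1$ in every judge-prosecutor environment.
\end{enumerate}
\end{prop}

Parts 1 and 2 concern (R) and the number of actions in Theorem \ref{thm:main}. Part 3 concerns invariance under no information in Theorem \ref{thm:jp}. Our results do not cover discontinuous rules, and they do not bound the size of the sender's gain.

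\appendix

\section{Proofs and Lemmas}

\subsection{Preliminary Results}

Choose distinct signals $s_0$ and $s_\theta$, $\theta\in\Theta$. Let $\phi$ be the fully revealing experiment with $\phi(s_\theta)=\delta_\theta$. For $k\in\Delta$, define an experiment $\tau^k$ by
\[
\tau^k(s_0)=k/2,\qquad \tau^k(s_\theta)=(1-k(\theta)/2)\,\delta_\theta .
\]
For $x\in\Do$, put
\[
e_\theta(x):=\mu(x,\phi,s_\theta),\qquad G_x(k):=\mu(x,\tau^k,s_0).
\]
Under (C), these are continuous in $x$ and in $(x,k)$. For a systematic distortion we have $U(x,\ell)=G_x([\ell])$, so $U$ is continuous as well.

If $\sigma$ uses $N$ signals and $\eta\in(0,1)$, define $\sigma^\eta(s):=(1-\eta)\sigma(s)+\eta\one/N$ for used $s$, and $\sigma^\eta(s):=0$ otherwise. The experiment $\sigma^\eta$ is interior and tends to $\sigma$ as $\eta\to0$.

The first lemma is the usual splitting argument \citep{kg,dcz}.

\begin{lem}\label{lem:split}
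Let $\mu$ be a systematic distortion. If finitely many beliefs $r_h$ with probabilities $\pi_h$ have mean $p$, then $\sum_h\pi_h\hat v(r_h,D_p(r_h))\in\cV^1$.
\end{lem}

\begin{proof}
The points $(r_h,\hat v(r_h,D_p(r_h)))$ lie in an affine space of dimension $n$. By Carath\'eodory's theorem, we can preserve their mean while giving positive weight to at most $n+1$ of them. With these new weights $\pi_h$, use the experiment with likelihood vectors $\pi_hr_h/p$.
\end{proof}

\begin{lem}\label{lem:onto}
Let $g:\Delta\to\Delta$ be continuous, with $\supp k\subseteq\supp g(k)$ for all $k$. Suppose $g(k)\notin\Do$ whenever $k\notin\Do$. Then $\supp g(k)=\supp k$ for all $k$, and $g(\Do)=\Do$.
\end{lem}

\begin{proof}
If $\supp k=\Theta\setminus\{\theta\}$, the hypotheses give $g(k)(\theta)=0$. By continuity, the same holds whenever $k(\theta)=0$. This proves the first claim.

Fix $z\in\Do$ and consider the closed sets $C_\theta=\{k:g(k)(\theta)\ge z(\theta)\}$. If $\supp k\subseteq J$, then $\sum_{\theta\in J}g(k)(\theta)=1\ge\sum_{\theta\in J}z(\theta)$, so $k\in\bigcup_{\theta\in J}C_\theta$. The Knaster--Kuratowski--Mazurkiewicz lemma states that closed sets with this covering property have a common point $k$. Then $g(k)\ge z$, so $g(k)=z$, and $k\in\Do$.
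\end{proof}

\subsection{Proof of Proposition \ref{prop:example}}\label{app:example}

Let $m=|S|\ge3$ and $\kappa=\sqrt{p(0)/p(1)}$. Since $Z_\theta\in[1/m,1]$, a signal that convicts in one step satisfies $m\,\sigma_1(s)^2\ge\kappa^2\sigma_0(s)^2$. Hence
\[
V^1\le p(1)+p(0)\sqrt m/\kappa .
\]

Let $\varepsilon\in(0,1)$ solve $(m-1)(1-\varepsilon)^2=\kappa\varepsilon^2$. Consider an experiment with $m-1$ incriminating signals, each having probability $1/(m-1)$ in state $1$ and $\varepsilon/(m-1)$ in state $0$. The last signal has probability $1-\varepsilon$ in state $0$. An incriminating signal multiplies the judge's odds by
\[
\varepsilon^{-2}Z_0/Z_1=\varepsilon^{-2}\bigl((m-1)(1-\varepsilon)^2+\varepsilon^2\bigr)=\kappa+1 .
\]
Her prior odds are $\kappa^{-2}$, so two such signals convict. Running the experiment twice gives
\[
V^2\ge p(1)+p(0)\varepsilon^2=p(1)+p(0)(m-1)(1-\varepsilon)^2/\kappa .
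\]
As $p(1)\to0$ we have $\varepsilon\to0$. Since $m-1>\sqrt m$, the result follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The implications $2\Rightarrow3$ and $5\Rightarrow6$ are trivial, and $6\Rightarrow3$ holds because $V^2_0\le V^2$.

\subsubsection*{$4\Rightarrow1$}

Statement 4 gives $\mu(x,\sigma^\eta,s)=G_x([\sigma^\eta(s)])$ for $x\in\Do$ and used $s$. Letting $\eta\to0$ yields $\mu(x,\sigma,s)=G_x([\sigma(s)])$, so $\mu$ is a systematic distortion. Both sides of \eqref{eq:div} equal $F^{-1}([F(x)\ell k])$.

\subsubsection*{$1\Rightarrow2$, and $1\Rightarrow5$ under boundary continuity}

By continuity, \eqref{eq:div} extends to all nonzero $k\ge0$. Thus, for $L\gg0$ and used $s$,
\begin{equation}\label{eq:ext}
\mu(U(p,L),\sigma,s)=U(p,L\sigma(s)).
\end{equation}
If the first experiment is interior, the receiver's final belief is therefore $D_p(r)$, where $r$ is the sender's final belief. Lemma \ref{lem:split} gives $\cV^2_0\subseteq\cV^1$. Starting with a null experiment gives the reverse inclusion.

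Under boundary continuity, \eqref{eq:ext} holds for every $L\ge0$ with $L\sigma(s)\ne0$. Indeed, (S) gives $\langle U(p,L),\sigma(s)\rangle>0$, so we may apply \eqref{eq:ext} to $L+\eta\one$ and let $\eta\to0$. By induction, the receiver's belief after any history with likelihood vector $L\neq0$ is $U(p,L)$. The same two arguments now give $\cV^t=\cV^1$.

\subsubsection*{$3\Rightarrow4$}

Fix the prior $p$ in statement 3. Different signals of one experiment may lead to the same belief, so we need notation for their total likelihood. For $y\in\Do$, write
\[
y\xrightarrow{\,k\,}z
\]
if there is an experiment in which the set of \emph{all} used signals that take $y$ to $z$ is nonempty and has likelihood vectors summing to $k$.

By (R), a signal that proves $\theta$ never takes $y$ to the same belief as an uninformative signal, or as a signal that is impossible in state $\theta$. In particular, the beliefs $e_\theta(y)$ are distinct, and $y\xrightarrow{\delta_\theta}e_\theta(y)$.

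For a relatively open set $O\subseteq\Delta$, let $K(y,O)$ be the closed convex cone generated by the vectors $k$ such that $y\xrightarrow{k}z$ for some $z\in O$. If there are none, $K(y,O)=\{0\}$. Let $\Gamma\subseteq\Delta\times\Delta$ be the closure of
\[
\Gamma_0:=\bigl\{([\sigma(s)],\mu(p,\sigma,s)):\sigma\text{ interior},\ s\text{ used}\bigr\},
\]
and put $\Gamma(z):=\{\ell:(\ell,z)\in\Gamma\}$. By (S), $\Gamma_0\subseteq\Do\times\Do$. By (C), the compact set $\Gamma$ contains $([\sigma(s)],\mu(p,\sigma,s))$ for every experiment and used signal. Let $c_\theta$ be the constant in (R) for $p$ and $\theta$. Passing to limits in (R) gives
\begin{equation}\label{eq:sep}
\delta_\theta\in\Gamma(z),\quad \ell'\in\Gamma(z'),\quad \ell'(\theta)=0
\quad\Longrightarrow\quad\|z-z'\|\ge c_\theta .
\end{equation}

Statement 3 enters only through the next lemma.

\begin{lem}\label{lem:cone}
Let $(\ell,y)\in\Gamma$ with $y\in\Do$.
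\begin{enumerate}
\item[(a)] $\ell\,K(y,O)\subseteq K(p,O)$ for every relatively open $O\subseteq\Delta$.
\item[(b)] If $y\xrightarrow{k}z$ and $\ell k\ne0$, then $[\ell k]\in\conv\Gamma(z)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Suppose $y\xrightarrow{k}z$ through an experiment $\sigma'$, with $z\in O$. It suffices to show that $\ell k\in K(p,O)$.

First let $(\ell,y)\in\Gamma_0$, arising from signal $s$ of an interior experiment $\sigma$. After rescaling, we may take $\ell=\sigma(s)$. Consider the following strategy. Run $\sigma$, and after $s$ run $\sigma'$. After any other used signal, the receiver holds some belief $y'\in\Do$. Run a null experiment there, unless it would take $y'$ to $z$. In that case run $\phi$, which by (R) cannot take $y'$ to $z$. Under this strategy, the histories that end at $z$ have total likelihood vector exactly $\ell k$.

Suppose $\ell k\notin K(p,O)$. Then there is $w\in\mathbb R^\Theta$ with $\langle w,\ell k\rangle>0$ and $\langle w,\cdot\rangle\le0$ on $K(p,O)$. The sets
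\[
N_\varepsilon:=\{x\in\Delta:x(\theta)\ge z(\theta)-\varepsilon\text{ for all }\theta\}
\]
shrink to $\{z\}$ as $\varepsilon\downarrow0$. Choose $\varepsilon>0$ so that $N_\varepsilon\subseteq O$ and $N_\varepsilon$ contains none of the finitely many other final beliefs of the strategy. Let $A=\Theta\cup\{*\}$ and, for $a\in\Theta$, set
\begin{align*}
u(*,\theta)&=0, & u(a,\theta)&=z(a)-\varepsilon-\delta_a(\theta),\\
v(*,\theta)&=w(\theta)/p(\theta), & v(a,\theta)&=0 .
\end{align*}
At belief $x$, action $a\in\Theta$ gives the receiver $z(a)-\varepsilon-x(a)$. So $*$ is uniquely optimal at $z$ and is not optimal outside $N_\varepsilon$. Our strategy therefore earns $\langle w,\ell k\rangle>0$.

For any single experiment, group the signals by the belief they induce. The sender's payoff is then a sum of terms $\langle w,k'\rangle$ with $p\xrightarrow{k'}z'$ and $\hat a(z')=*$. Every such $z'$ lies in $O$, so every term is nonpositive. Hence $V^1\le0<V^2_0$, contrary to statement 3.

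For a general pair $(\ell,y)$, take $(\ell_m,y_m)\in\Gamma_0$ converging to it. Let $B$ be the set of used signals of $\sigma'$ that take $y$ to $z$. By (C), for large $m$ the signals in $B$ take $y_m$ into $O$, and none of them leads to the same belief as a used signal outside $B$. So $k$ is a sum of generators of $K(y_m,O)$. The first case gives $\ell_mk\in K(p,O)$, and this cone is closed.

(b) Suppose not. The set $\conv\Gamma(z)$ is compact, possibly empty, and every affine function on $\Delta$ is the restriction of a linear one. So there is $w$ with $\langle w,\ell k\rangle>0$ and $\langle w,\cdot\rangle<0$ on $\Gamma(z)$. The set
\[
\{z':\langle w,\ell'\rangle\ge0\text{ for some }\ell'\in\Gamma(z')\}
\]
is compact and does not contain $z$. Let $O$ be its complement in $\Delta$. Every signal that takes $p$ into $O$ has $\langle w,\sigma(s)\rangle<0$, so $\langle w,\cdot\rangle\le0$ on $K(p,O)$. But $\ell k\in K(p,O)$ by (a), a contradiction.
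\end{proof}

\noindent\textit{Step 1: $\Gamma(y)\subseteq\Do$ for every $y\in\Do$.}
Let $\ell\in\Gamma(y)$, and suppose $\ell(\theta)=0$. Take $(\ell_m,y_m)\in\Gamma_0$ converging to $(\ell,y)$. Applying Lemma \ref{lem:cone}(b) to $y_m\xrightarrow{\delta_\theta}e_\theta(y_m)$ gives $\delta_\theta\in\conv\Gamma(e_\theta(y_m))$. Since $\delta_\theta$ is a vertex of $\Delta$, it belongs to $\Gamma(e_\theta(y_m))$. In the limit, $\delta_\theta\in\Gamma(e_\theta(y))$.

Now put $z_\eta:=\mu(y,\phi^\eta,s_\theta)$. Then $y\xrightarrow{k}z_\eta$ for some $k\gg0$. The vector $[\ell k]$ vanishes at $\theta$, so by Lemma \ref{lem:cone}(b) some element of $\Gamma(z_\eta)$ does too. By \eqref{eq:sep}, $\|z_\eta-e_\theta(y)\|\ge c_\theta$ for all $\eta$. This contradicts $z_\eta\to e_\theta(y)$.

\medskip
\noindent\textit{Step 2: $G_y(\Do)=\Do$ for every $y\in\Do$.}
Since $(k,G_p(k))\in\Gamma$ for all $k\in\Delta$, Step 1 and (S) show that Lemma \ref{lem:onto} applies to $G_p$. Hence $G_p(\Do)=\Do$, and $\Gamma(y)$ is nonempty for every $y\in\Do$.

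Fix $y\in\Do$ and $\ell\in\Gamma(y)$, so that $\ell\gg0$. Let $k\in\Delta$ have $k(\theta)=0$, and put $z=G_y(k)$. The only signal of $\tau^k$ that is possible in state $\theta$ is $s_\theta$, and by (R) it does not take $y$ to $z$. Thus $y\xrightarrow{k'}z$ with $k'(\theta)=0$. By Lemma \ref{lem:cone}(b), some element of $\Gamma(z)$ vanishes at $\theta$, so $z\notin\Do$ by Step 1. Lemma \ref{lem:onto} therefore applies to $G_y$.

\medskip
\noindent\textit{Step 3: $\Gamma(p)=\{[\one]\}$.}
Let $\ell\in\Gamma(p)$ and $\theta\in\Theta$. Put $O=\{z\in\Delta:\|z-e_\theta(p)\|<c_\theta\}$. By (R), every signal that takes $p$ into $O$ has $[p\sigma(s)](\theta)>p(\theta)$, that is, $\sigma_\theta(s)>\langle p,\sigma(s)\rangle$. Hence
\[
k(\theta)\ge\langle p,k\rangle\quad\text{for all }k\in K(p,O).
\]
Using $\phi^\eta$ with $\eta$ small, we see that $K(p,O)$ contains some $k\gg0$. By Lemma \ref{lem:cone}(a) with $y=p$, it contains $\ell^mk$ for every positive integer $m$. So, for each state $j$,
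\[
\ell(\theta)^mk(\theta)\ge p(j)\,\ell(j)^mk(j)\quad\text{for all }m .
\]
This forces $\ell(\theta)\ge\ell(j)$. As $\theta$ and $j$ are arbitrary, $\ell=[\one]$.

\medskip
\noindent\textit{Step 4: construction of $F$.}
Let $y\in\Do$. By Step 2, $G_y(k_0)=p$ for some $k_0\in\Do$, so $y\xrightarrow{k}p$ for some $k\ge k_0/2\gg0$. By Lemma \ref{lem:cone}(b) and Step 3, every $\ell\in\Gamma(y)$ satisfies $[\ell k]=[\one]$. Hence $\Gamma(y)$ is a single point $F(y)\in\Do$.

The map $F$ is continuous because $\Gamma$ is compact. Moreover, $F(G_p(k))=k$ for all $k\in\Do$, and $G_p(\Do)=\Do$. So $F$ is a homeomorphism of $\Do$ with inverse $G_p$.

\medskip
\noindent\textit{Step 5: the formula.}
Fix $\sigma$ and $s$ with $\sigma(s)\gg0$. For $y\in\Do$, let $z(y):=\mu(y,\sigma,s)\in\Do$. Then $y\xrightarrow{k}z(y)$, where $k$ is the sum of some of the likelihood vectors of $\sigma$. Lemma \ref{lem:cone}(b) gives $F(z(y))=[F(y)k]$. The continuous map
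\[
y\mapsto[F(z(y))/F(y)]
\]
thus takes finitely many values on the connected set $\Do$, and so it is constant. At $y=p$ it equals $[\sigma(s)]$, because $F(p)=[\one]$ and $([\sigma(s)],z(p))\in\Gamma$. Therefore $F(z(y))=[F(y)\sigma(s)]$ for all $y\in\Do$. \qed

\subsection{Proof of Theorem \ref{thm:jp}}

If the rule accepts conclusive evidence, then (S) implies that $D_x(q)=\delta_\theta$ only for $q=\delta_\theta$. So \eqref{eq:R} holds under either hypothesis, and Theorem \ref{thm:main} gives $1\Rightarrow2$. Under boundary continuity it also gives $V^2=V^1$. Since $2\Rightarrow3$ is trivial and $V^2_0\le V^2$, only $3\Rightarrow1$ remains.

Assume statement 3. For every affine function $h$ on $\Delta$, there is a judge who convicts where $h>0$ and acquits where $h<0$.

\begin{lem}\label{lem:accept}
If the rule is regular, it accepts conclusive evidence.
\end{lem}

\begin{proof}
For $x\in\Do$, let $C(x):=\conv D_x(\Delta)$, a compact set. We claim that $y\in D_x(\Do)$ implies $C(y)\subseteq C(x)$. Otherwise some $z\in D_y(\Delta)$ lies outside $C(x)$. Take an affine $h$ that is positive at $z$ and negative on $C(x)$. With prior $x$ we have $V^1=0$. But an interior first experiment can reach $y$, and a second experiment can then reach $z$, with positive probability. So $V^2_0>0$, a contradiction.

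Fix $x\in\Do$, and work in the affine hull of $\Delta$. By invariance of domain, $D_x(\Do)$ is open. It contains $x=D_x(x)$, and hence a closed ball $B$ of some radius $\varepsilon>0$ around $x$. Let $g:B\to\Do$ be the continuous inverse of $D_x$. For $y\in B$ close enough to $x$, we have $\|D_y(g(b))-b\|\le\varepsilon$ for all $b\in B$. The map $b\mapsto x+b-D_y(g(b))$ then sends $B$ into $B$, and Brouwer's theorem gives $b$ with $D_y(g(b))=x$. Thus $x\in D_y(\Do)$ and $y\in D_x(\Do)$, so $C(y)=C(x)$.

Being locally constant, $C$ is constant on $\Do$. Its value is closed and contains every $x\in\Do$, so it equals $\Delta$. The vertex $\delta_\theta$ therefore lies in $D_x(\Delta)$. By (S), its preimage is $\delta_\theta$.
\end{proof}

We may now assume that the rule accepts conclusive evidence. Then $U(x,k)=\delta_i$ if and only if $[k]=\delta_i$. By compactness, for each $x\in\Do$ and state $i$ there is $t(x,i)\in(0,1)$ such that
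\begin{equation}\label{eq:half}
U(x,k)(i)\ge1-t(x,i)\quad\Longrightarrow\quad k(\theta)\le k(i)/2\ \text{ for all }\theta\ne i .
\end{equation}

\begin{lem}\label{lem:target}
Let $x\in\Do$, $i\in J\subseteq\Theta$, and $0<t\le t(x,i)$. Define
\begin{align*}
T&:=\{z\in\Delta:\supp z\subseteq J,\ z(i)\ge1-t\},\\
W&:=\max\{\langle x,a\rangle:a\ge0,\ a(i)=1,\ U(x,a)\in T\}.
\end{align*}
If $\ell\gg0$, $0\le k\le\one$, $k(i)=1$, and $U(U(x,\ell),k)\in T$, then $\langle x,\ell k\rangle\le\ell(i)W$.
\end{lem}

\begin{proof}
The set in the definition of $W$ contains $\delta_i$ and is compact by \eqref{eq:half}. Let $a$ attain the maximum. For $\gamma>0$, consider the environment with prior $x$ and the judge given by
\[
h_\gamma(z)=z(i)-\frac1\gamma\sum_{\theta\notin J}z(\theta)-(1-t-\gamma).
\]
We have $h_\gamma>0$ on $T$, and the compact sets $\{h_\gamma\ge0\}$ decrease to $T$ as $\gamma\downarrow0$. Hence
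\[
m_\gamma:=\min\{q(i):h_\gamma(D_x(q))\ge0\}\ \longrightarrow\ \min\{q(i):D_x(q)\in T\}=x(i)/W .
\]
Bayesian posteriors have mean $x$, so Markov's inequality gives $V^1\le x(i)/m_\gamma$ for small $\gamma$. This bound tends to $W$.

The claim is homogeneous in $\ell$, so assume $\ell\le\one/4$. Put $b=(1-\ell(i))a$ and $b'=\one-\ell-b$. By \eqref{eq:half}, $b'\ge0$, and clearly $b+b'\gg0$. For $\eta\in(0,1)$, the likelihood vectors
\[
\ell,\qquad(1-\eta)b+\eta b',\qquad\eta b+(1-\eta)b'
\]
form an interior experiment. After its first signal, run the experiment with likelihood vectors $k$ and $\one-k$. After the other two, run a null experiment.

The history with likelihood vector $\ell k$ ends in $T$ and convicts. For fixed $\gamma$ and small $\eta$, the second signal takes $x$ to a full-support belief with $h_\gamma>0$, because $U(x,b)\in T$. The null experiment leaves that belief unchanged. Letting $\eta\to0$ gives
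\[
V^2_0\ge\langle x,\ell k\rangle+(1-\ell(i))W .
\]
By statement 3, the right side is at most $x(i)/m_\gamma$. Now let $\gamma\to0$.
\end{proof}

\noindent\textit{Step 1: supports are preserved.}
Suppose $\ell\in\Delta$ has $\ell(i)=0$, but $y:=U(x,\ell)\in\Do$. Take $J=\Theta$ and $t=t(x,i)$. Since $U(y,\delta_i)=\delta_i$, there is $k$ with $0\ll k\le\one$, $k(i)=1$, and $U(y,k)(i)>1-t$. By continuity, Lemma \ref{lem:target} applies to $\ell+\eta\one$ and $k$ for all small $\eta>0$. It gives $0<\langle x,\ell k\rangle\le\eta W$, which fails as $\eta\to0$. Hence Lemma \ref{lem:onto} applies to $U(x,\cdot)$ for every $x\in\Do$. Each of these maps preserves supports and sends $\Do$ onto $\Do$.

\medskip
\noindent\textit{Step 2: cycles carry no information.}
Let $x_0,\dots,x_N\in\Do$ satisfy $x_N=x_0$ and $x_m=U(x_{m-1},\ell_m)$ with $\ell_m\gg0$. We show that $L:=\ell_1\cdots\ell_N$ is a multiple of $\one$.

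Fix $i\ne j$. Define $T$ using $J=\{i,j\}$ and $t=\min_mt(x_m,i)$, and put
\[
\zeta_m:=\max\{\xi\ge0:U(x_m,\delta_i+\xi\delta_j)\in T\}.
\]
By Step 1, continuity and \eqref{eq:half}, we have $\zeta_m\in(0,1/2]$. By Step 1 again, the value of $W$ at $x_m$ is $x_m(i)+\zeta_mx_m(j)$. Apply Lemma \ref{lem:target} at $x_{m-1}$ with $\ell=\ell_m$ and $k=\delta_i+\zeta_m\delta_j$. After cancellation it reads
\[
\ell_m(j)\,\zeta_m\le\ell_m(i)\,\zeta_{m-1}.
\]
Multiplying over $m$ and using $\zeta_N=\zeta_0$ gives $L(j)\le L(i)$. The claim follows because $i$ and $j$ are arbitrary.

\medskip
\noindent\textit{Step 3: divisibility.}
Let $x\in\Do$, $\ell,k\gg0$, and $z=U(U(x,\ell),k)$. By Step 1, there are $\ell',k'\gg0$ with $U(x,\ell')=z$ and $U(z,k')=x$. By Step 2, both $\ell kk'$ and $\ell'k'$ are multiples of $\one$. Hence $[\ell']=[\ell k]$ and $z=U(x,\ell k)$. \qed

\subsection{Proof of Corollary \ref{cor:weak}}

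Suppose the rule is weakly divisible. Setting $r=q$ in \eqref{eq:weak} gives $D_p(q)=D_p(M_{p,q}q)$, so $M_{p,q}q=q$. Take a two-step strategy with an interior first experiment, and let $q$ and $r$ be the sender's random interim and final beliefs. The receiver ends at $D_p(M_{p,q}r)$, and
\[
\mathbb E[M_{p,q}r]=\mathbb E[M_{p,q}q]=\mathbb E[q]=p .
\]
In a judge-prosecutor environment, $\hat v$ does not depend on its first argument. Lemma \ref{lem:split}, applied to the beliefs $M_{p,q}r$, therefore gives $V^2_0\le V^1$. By Theorem \ref{thm:jp}, the rule is divisible.

Conversely, a regular divisible rule satisfies invariance under no information, by statement 4 of Theorem \ref{thm:main}. By continuity, it satisfies \eqref{eq:weak} with the identity matrix. \qed

\section{Proof of Proposition \ref{prop:tight}}

Let $o:=[\one]$. Each formula for $U$ below also defines $\mu$ at partial-support priors, wherever it makes sense.

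\medskip
\noindent\textit{Part 1.}
With $\rho$ as in Example \ref{ex:inertia}, let
\[
U(x,\ell)=\rho(\ell)x+(1-\rho(\ell))o .
\]
The listed properties are immediate; in particular, $U(x,\delta_\theta)=o$ for all $x$. Equation \eqref{eq:div} fails when $x\ne o$, $\ell\gg0$ is not constant, and $k=\one/\ell$.

A two-step history with likelihood vector $L=\ell k\ne0$ ends at $\rho_0p+(1-\rho_0)o$, where $\rho_0=\rho(\ell)\rho(k)\le\rho(L)$. If equality holds, this belief is $U(p,L)$. Otherwise $L\gg0$. Take any chord of $\Delta$ through $[L]$. Since $\rho$ vanishes at both of its ends, it contains points with $\rho=\rho_0$ on both sides of $[L]$. So $L=L'+L''$ for nonzero $L',L''\ge0$ with $\rho(L')=\rho(L'')=\rho_0$.

Splitting each history in this way reproduces in one step the joint distribution of the state and the receiver's belief. Lemma \ref{lem:split} gives $\cV^2\subseteq\cV^1$. A null first experiment gives $\cV^1\subseteq\cV^2_0$.

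\medskip
\noindent\textit{Part 2.}
Let $E=\{e\in\mathbb R^\Theta:\sum_\theta e(\theta)=0\}$, with the Euclidean norm. Its dimension is $n-1\ge2$. Choose $R>0$ so that the closed ball in $o+E$ of radius $2R$ around $o$ lies in $\Do$. Let $B$ be the closed ball of radius $R/6$ around $o$.

The rotation group $SO(E)$ is compact and path connected. So there is a continuous path $Q:[0,\infty)\to SO(E)$ that equals the identity outside $(R,2R)$ and passes within $1/2$, in operator norm, of every rotation. Define
\begin{align*}
\Phi(o+e)&:=o+Q(\|e\|)e,\\
\psi_x(z)&:=z+\tfrac12\max\{0,\,R/6-\|z-o\|\}\,(x-o),\\
U(x,\ell)&:=\psi_x\bigl(\Phi^{-1}([\Phi(x)\ell])\bigr).
\end{align*}
The map $\Phi$ is a homeomorphism of $\Delta$ that preserves distance to $o$ and fixes the boundary. Since $\|x-o\|\le1$, each $\psi_x$ differs from the identity by a $\tfrac12$-Lipschitz map and so is injective. It maps $B$ into $B$ and is the identity outside $B$. The rule is therefore regular and boundary continuous, and $D_o=\Phi^{-1}$.

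From prior $o$, a two-step history with interim receiver belief $y$ and Bayesian posterior $r$ ends at $z=\psi_y(\Phi^{-1}(r))$. Taking $r=o$ and $y\ne o$ shows that the rule is not divisible.

Consider an environment with prior $o$ and at most $n$ actions. If $r\notin B$, then $z=D_o(r)$. Suppose $r\in B$, so that $z\in B$, and let $a=\hat a(z)$. There is a unit vector $e\in E$ with $\langle u(a,\cdot)-u(a',\cdot),e\rangle\ge0$ for all $a'\neq a$. Indeed, there are at most $n-1$ such constraints, so we can satisfy all but one with equality and then choose the sign of $e$. Because ties follow a fixed order, $a$ is chosen on all of
\[
P:=\{z+\lambda e:\lambda\ge0\}\cap\Delta .
\]

Let $w\in E$ be any unit vector. Some rotation maps $e$ to $w$, so there is $d\in[R,2R]$ with $\langle w,Q(d)e\rangle\ge1/2$. The point $z'\in P$ at distance $d$ from $o$ satisfies $\|z'-o-de\|\le R/3$. Hence
\[
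\langle w,\Phi(z')-o\rangle\ge R/2-R/3=R/6 .
\]
As $w$ is arbitrary, the compact convex set $\conv\Phi(P)$ contains $B$. So $r$ is a convex combination of finitely many beliefs $r'\in\Phi(P)$, each with $\hat a(D_o(r'))=a$. Splitting $r$ into these beliefs leaves the sender's payoff unchanged. Lemma \ref{lem:split} gives $V^2\le V^1$.

\medskip
\noindent\textit{Part 3.}
Let $\Theta=\{0,1\}$ and $U(x,\ell)=[\ell]$, so that only the last signal matters. This rule is regular, accepts conclusive evidence, and is not divisible.

If the judge never convicts, all three values are $0$. If she convicts at $o$, all three are $1$. Otherwise, after relabeling the states, there is $\xi\in[0,1)$ such that she convicts exactly when the last likelihood vector satisfies $k(0)\le\xi k(1)$. Under any strategy, the probability of conviction in state $0$ is then at most $\xi$. So all three values are at most $p(1)+\xi p(0)$. An experiment with a signal that has $k(0)=\xi$ and $k(1)=1$ attains this bound, either alone or after a null experiment. \qed

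\end{document}
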